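\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Eq}{\mathbf{E}_{\rm q}}
\newcommand{\Ec}{\mathbf{E}_{\rm c}}
\newcommand{\rT}{\mathrm{T}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\br}{\mathbf{r}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator*{\blockdiag}{blockdiag}

\title{Antinormal moments, the binomial series, and a short proof of a
determinant formula for quadratic-exponential functionals in zero-mean
Gaussian quantum states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Vladimirov, Petersen and James
on the exponential moment of a positive definite quadratic form of quantum
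variables. The variables are finite in number, satisfy the Weyl commutation
relations with a nonsingular commutation matrix, and are in a zero-mean
Gaussian state. The scalar binomial series expands the exponential over rising
factorials of number operators. A comparison of second moments shows that the
expectations of these factorials are moments of a classical Gaussian vector.
All terms are nonnegative, so summation gives both the value of the functional
and the exact condition for its finiteness. Matrix algebra then yields the
determinant formula, upper bound and sufficient condition of the original
theorem. No factorization of operator exponentials, operator differential
equation, phase-space representation or analytic continuation is required.
\end{abstract}

\section{Introduction}

Exponential moments of the energy of a system of quantum oscillators bound the
probabilities of its large values. They also serve as costs in quantum
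risk-sensitive control \cite{VPJ17}. For a vector $X$ of $n=2\nu$ quantum
variables of position-momentum type and a real positive definite symmetric
matrix $\Pi$, such a moment is the quadratic-exponential functional (QEF)
\begin{equation}\label{Xi}
  \Xi:=\Eq\,\re^{X^\rT\Pi X},
\end{equation}
where $\Eq$ is the quantum expectation. Vladimirov, Petersen and James
\cite[Theorem~2]{VPJ18} evaluated $\Xi$ for zero-mean Gaussian states and
nonsingular commutation matrices. Under a spectral radius condition, they
expressed it through a complex determinant of order $3\nu$ and bounded it
through a real one. They also gave a sufficient test for that condition. Their
proof splits the exponential of each mode into three noncommuting exponentials
by means of Dynkin's series and complex symplectic matrices. Each factor is
then randomized, and a complex Gaussian integral is evaluated.

The shortest subsequent derivation known to us \cite[Theorem~5]{V22} produces a
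determinant of order $n$. It rests on the operator identity
\begin{equation}\label{rand}
  \re^{\lambda(q^2+p^2)}
  =\frac{1}{\cosh\lambda}\,
  \Ec\,\re^{\sqrt{2\tanh\lambda}\,(\omega_1q+\omega_2p)},
  \qquad\lambda\geqslant0,
\end{equation}
for a position-momentum pair $(q,p)$, where the classical expectation $\Ec$ is
over independent standard normal variables $\omega_1,\omega_2$. Most of the
work lies in \eqref{rand}, which is established in the appendices of
\cite{VPJ19,VPJ21}; the argument derives and solves a differential equation for
a family of unbounded operators. To apply \eqref{rand}, one also has to
interchange the quantum expectation with an integral of unbounded operators.

The present paper proves the whole of \cite[Theorem~2]{VPJ18} without any
identity of this kind. The only noncommutative calculations are with
polynomials in $X$. We expand the exponential by the binomial series and use
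the Wick--Isserlis formula to recognise each term as a moment of a classical
Gaussian vector. The terms are nonnegative, so they can be summed with no prior
knowledge that $\Xi$ is finite. This also identifies the exact range in which
the determinant formula holds. Unlike \eqref{rand}, the argument is specific to
Gaussian states.

The ingredients come from the theory of photon counting. Generating functions
of number operators are obtained in \cite[Section~3]{PS} and
\cite[Section~3]{CQ} from the overlap of the given state with a thermal state,
using the quantum Parseval identity or phase-space densities. That thermal
state exists for negative exponents, so an additional continuation argument is
needed to reach \eqref{Xi}. A related determinant with a positive exponent
occurs for R\'enyi relative entropies \cite[Theorem~19]{SLW}. Antinormally
ordered expansions are classical \cite{CG}. The work nearest to ours in method
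is that of Avagyan, Knill and Glancy \cite{AKG}, who relate the generating
function of the total photon number near the origin to that of its antinormally
ordered moments. Our Gaussian vector has the Husimi (heterodyne) distribution,
which is used to bound exponential moments in \cite[Lemma~14]{ALG}. We claim no
novelty for these ideas, for Lemma~\ref{lem:mom} below, or for the determinant
of order $n$. The contribution is the shorter proof, which handles unequal mode
weights on the whole domain of finiteness without constructing a phase-space
representation, together with the reduction of the determinant of order $3\nu$
to that of order $n$.

Section~\ref{sec:set} fixes the setting. Section~\ref{sec:mom} matches quantum
and classical moments, and Section~\ref{sec:sum} sums them to obtain the QEF.
Section~\ref{sec:det} deduces the theorem of \cite{VPJ18} in its original form,
and Section~\ref{sec:conc} concludes. Appendix~\ref{sec:wick} recalls the proof
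of the Wick--Isserlis formula, including the questions of operator domains.

\section{Gaussian quantum variables and number operators}\label{sec:set}

Let $X$ be a column of self-adjoint operators $X_1,\ldots,X_n$ on a complex
separable Hilbert space $\mathfrak H$. We assume that the unitary operators
$\mathcal W_u:=\re^{iu^\rT X}$ obey the Weyl canonical commutation relations
(CCRs) and that the density operator $\rho$ is a zero-mean Gaussian state:
\begin{equation}\label{weyl}
  \mathcal W_u\mathcal W_v=\re^{-iu^\rT\Theta v}\,\mathcal W_{u+v},
  \qquad
  \Eq\mathcal W_u:=\Tr(\rho\mathcal W_u)=\re^{-\frac12u^\rT Pu},
  \qquad u,v\in\mathbb R^n.
\end{equation}
Here $\Theta$ is real, antisymmetric and nonsingular, so that $n=2\nu$, and $P$
is real and symmetric, with $P+i\Theta\succcurlyeq0$.

The theorem of \cite{VPJ18} is formulated in the following coordinates. Put
\[
  J:=\tfrac12I_\nu\otimes\mathbf J,
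  \qquad
  \mathbf J:=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\]
Since $\Pi\succ0$, Williamson's theorem \cite{W36} provides a real nonsingular
matrix $M$, denoted by $TV$ in \cite{VPJ18}, such that
\begin{equation}\label{M}
  \Theta=MJM^\rT,
  \qquad
  M^\rT\Pi M=\Lambda\otimes I_2,
  \qquad
  \Lambda:=\diag(\lambda_1,\ldots,\lambda_\nu)\succ0.
\end{equation}
Fix any such $M$ and define
\begin{equation}\label{ZS}
  Z:=M^{-1}X=[q_1,p_1,\ldots,q_\nu,p_\nu]^\rT,
  \qquad
  S:=M^{-1}PM^{-\rT}\succcurlyeq0.
\end{equation}
Then $Z$ satisfies \eqref{weyl} with $(J,S)$ in place of $(\Theta,P)$, and
$\Eq(ZZ^\rT)=S+iJ$. By the Stone--von Neumann theorem \cite[Chapter~1]{F}, the
pairs $(q_k,p_k)$ are, up to unitary equivalence and multiplicity, the usual
positions and momenta on $L^2(\mathbb R^\nu)$. The annihilation operators
$a_k:=(q_k+ip_k)/\sqrt2$ form the vector
\begin{equation}\label{G}
  a=GZ,
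  \qquad
  G:=\tfrac1{\sqrt2}I_\nu\otimes\begin{bmatrix}1&i\end{bmatrix},
\end{equation}
and satisfy $[a_j,a_k]=0$ and $[a_j,a_k^\dagger]=\delta_{jk}$. The number
operators $N_k:=a_k^\dagger a_k$ are commuting self-adjoint operators with
spectrum $\mathbb Z_+:=\{0,1,2,\ldots\}$, so the state gives them a joint
probability distribution on $\mathbb Z_+^\nu$. By \eqref{M},
\begin{equation}\label{H}
  X^\rT\Pi X=\sum_{k=1}^\nu\lambda_k(q_k^2+p_k^2)
  =\sum_{k=1}^\nu\lambda_k(2N_k+1).
\end{equation}
Thus $\Xi\in(0,+\infty]$ is the mean of a positive function of
$N_1,\ldots,N_\nu$ over this distribution.

\section{A quantum-classical identity for rising factorial moments}
\label{sec:mom}

The only property of the Gaussian state that we need is the Wick--Isserlis
formula \cite{I,Wick} (see Appendix~\ref{sec:wick}). If $\xi_1,\ldots,\xi_{2r}$
are complex linear combinations of the entries of $Z$, then
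\begin{equation}\label{wick}
  \Eq(\xi_1\cdots\xi_{2r})
  =\sum_{\pi}\ \prod_{\{j<k\}\in\pi}\Eq(\xi_j\xi_k),
\end{equation}
where $\pi$ runs over the partitions of $\{1,\ldots,2r\}$ into pairs. The two
factors in each pair keep their original order. The same formula holds with
$\Ec$ for a classical zero-mean Gaussian vector.

Let $Y$ be a classical zero-mean Gaussian vector in $\mathbb R^n$, and let
$\zeta$ be formed from $Y$ in the same way as $a$ is formed from $Z$:
\begin{equation}\label{Y}
  \Ec(YY^\rT)=S+\tfrac12I_n,
  \qquad
  \zeta:=GY.
\end{equation}
We write $f_m(x):=(x+1)(x+2)\cdots(x+m)$ for the rising factorials, with
$f_0:=1$.

\begin{lemma}\label{lem:mom}
In the setting of Section~\ref{sec:set}, for all
$m_1,\ldots,m_\nu\in\mathbb Z_+$,
\begin{equation}\label{mom}
  \Eq\prod_{k=1}^\nu f_{m_k}(N_k)=\Ec\prod_{k=1}^\nu|\zeta_k|^{2m_k}.
\end{equation}
\end{lemma}

\begin{proof}
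The relations $a_ka_k^\dagger=N_k+1$ and $a_kN_k=(N_k+1)a_k$ give
$a_kf_m(N_k)a_k^\dagger=f_{m+1}(N_k)$, and hence
$f_m(N_k)=a_k^m(a_k^\dagger)^m$. Since different modes commute, \eqref{mom}
asserts that
\begin{equation}\label{anti}
  \Eq\Big(\prod_k a_k^{m_k}\prod_k(a_k^\dagger)^{m_k}\Big)
  =\Ec\Big(\prod_k\zeta_k^{m_k}\prod_k\overline\zeta_k^{\,m_k}\Big).
\end{equation}
Expand both sides by \eqref{wick}. The product on the left is antinormally
ordered, that is, all annihilation operators precede all creation operators.
Therefore, only pairs of the types $a_ja_k$, $a_ja_k^\dagger$ and
$a_j^\dagger a_k^\dagger$ occur. From \eqref{G} we have $iGJ=\frac12G$, so that
\begin{equation}\label{key}
  \Eq(aZ^\rT)=G(S+iJ)=G\big(S+\tfrac12I_n\big)=\Ec(\zeta Y^\rT).
\end{equation}
Right multiplication by $G^\rT$ and $\overline G^{\rT}$ gives
$\Eq(a_ja_k)=\Ec(\zeta_j\zeta_k)$ and
$\Eq(a_ja_k^\dagger)=\Ec(\zeta_j\overline\zeta_k)$. Complex conjugation of the
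first equality covers the third type. The two expansions thus agree term by
term.
\end{proof}

The choice of ordering matters. With the creation operators placed first, the
same calculation leads to the matrix $S-\frac12I_n$, which need not be a
covariance matrix.

\section{Summing the binomial series for the quadratic-exponential functional}
\label{sec:sum}

Put $s_k:=1-\re^{-2\lambda_k}\in(0,1)$ and
$\Sigma:=\diag(s_1,\ldots,s_\nu)\otimes I_2$. For every $x\geqslant0$, the
binomial series gives
\[
  \re^{\lambda_k(2x+1)}
  =\re^{-\lambda_k}(1-s_k)^{-x-1}
  =\re^{-\lambda_k}\sum_{m=0}^{\infty}\frac{s_k^m}{m!}f_m(x).
\]
Apply this to each mode in \eqref{H} and average over the joint distribution of
the number operators. All terms are nonnegative, so Tonelli's theorem and
Lemma~\ref{lem:mom} yield the following equalities in $(0,+\infty]$:
\begin{align}
  \re^{\Tr\Lambda}\,\Xi
  &=\sum_{m\in\mathbb Z_+^\nu}\Eq\prod_{k=1}^\nu
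     \frac{s_k^{m_k}f_{m_k}(N_k)}{m_k!}
   =\sum_{m\in\mathbb Z_+^\nu}\Ec\prod_{k=1}^\nu
     \frac{(s_k|\zeta_k|^2)^{m_k}}{m_k!}\nonumber\\
  &=\Ec\,\re^{\sum_k s_k|\zeta_k|^2}
   =\Ec\,\re^{\frac12Y^\rT\Sigma Y}.\label{class}
\end{align}
This completes the quantum part of the argument. The next theorem records the
value of the right-hand side in terms of the diagonal matrix
\begin{equation}\label{K}
  K:=2\tanh(\Lambda)\otimes I_2.
\end{equation}

\begin{theorem}\label{th:n}
Suppose $X$ satisfies the CCRs and the zero-mean Gaussian condition
\eqref{weyl}, with $\det\Theta\ne0$, and let $\Pi\succ0$. Then the QEF
\eqref{Xi} is finite if and only if $S\prec K^{-1}$, in which case
\begin{equation}\label{detn}
  \Xi^{-2}
  =\det(K^{-1}-S)\prod_{k=1}^\nu4\sinh^2\lambda_k
  =\det(I_n-KS)\prod_{k=1}^\nu\cosh^2\lambda_k.
\end{equation}
\end{theorem}

\begin{proof}
For a standard normal variable $\omega$, the moment $\Ec\,\re^{\mu\omega^2/2}$
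equals $(1-\mu)^{-1/2}$ if $\mu<1$ and is infinite otherwise. Apply this along
the principal axes of the Gaussian vector $\sqrt\Sigma\,Y$. It follows that
\eqref{class} is finite exactly when $S+\frac12I_n\prec\Sigma^{-1}$, and then
\[
  \Xi^{-2}=\re^{2\Tr\Lambda}\det\Sigma\,
  \det\big(\Sigma^{-1}-\tfrac12I_n-S\big).
\]
Now $s_k^{-1}-\frac12=\frac12\coth\lambda_k$ gives
$\Sigma^{-1}-\frac12I_n=K^{-1}$, while $\re^{\lambda_k}s_k=2\sinh\lambda_k$.
This proves the criterion and the first equality in \eqref{detn}. The second
follows from $\det K=\prod_k4\tanh^2\lambda_k$.
\end{proof}

By \eqref{M} and \eqref{ZS}, we have
$2\Theta\Pi=M(\Lambda\otimes\mathbf J)M^{-1}$ and
$P\Pi=MS(\Lambda\otimes I_2)M^{-1}$. Since $\mathbf J^2=-I_2$, the quantity
\eqref{detn} therefore equals
$\det\big(\cos(2\Theta\Pi)-2P\Pi\sinc(2\Theta\Pi)\big)$, where
$\sinc z:=(\sin z)/z$. This is the form obtained from \eqref{rand} in
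\cite[Theorem~5]{V22}, where $\Pi$ is normalised to a scalar matrix.

\section{The complex determinant, its upper bound, and a sufficient condition}
\label{sec:det}

What remains is linear algebra. The statement in \cite{VPJ18} involves the
numbers
\[
  \alpha_k:=\tfrac12\tanh\lambda_k,
  \qquad
  \beta_k:=\tfrac12\sinh(2\lambda_k)
\]
and the matrices
\begin{equation}\label{mhoL}
  \mho:=2\blockdiag_{1\leqslant k\leqslant\nu}
        \diag(\alpha_k,\beta_k,\alpha_k),
  \qquad
  F:=I_\nu\otimes\begin{bmatrix}1&0\\0&1\\1&0\end{bmatrix},
  \qquad
  L:=F(S+iJ)F^\rT.
\end{equation}
For a square matrix $A$, let $\br(A)$ be its spectral radius, and let
$A^\diamond$ be the symmetric matrix which agrees with $A$ on and above the
main diagonal.

\begin{theorem}[{\cite[Theorem~2]{VPJ18}}]\label{th:main}
Suppose $X$ satisfies the CCRs and the zero-mean Gaussian condition
\eqref{weyl}, with $\det\Theta\ne0$, and let $\Pi\succ0$. If the matrices
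\eqref{mhoL} satisfy
\begin{equation}\label{cond}
  \br(\mho\Re L)<1,
\end{equation}
then the QEF \eqref{Xi} is finite, and
\begin{equation}\label{main}
  \Xi=\frac1{\sqrt{\det(I_{3\nu}-\mho L^\diamond)}}
  \leqslant\frac1{\sqrt{\det(I_{3\nu}-\mho\Re L)}},
\end{equation}
where both determinants are positive. Furthermore, \eqref{cond} holds whenever
\begin{equation}\label{suff}
  \kappa\,\br(P\Pi)<1,
  \qquad
  \kappa:=\max_{1\leqslant k\leqslant\nu}\frac{\sinh(2\lambda_k)}{\lambda_k}.
\end{equation}
\end{theorem}

\begin{proof}
We repeatedly use the fact that the products $A_1A_2$ and $A_2A_1$ of
rectangular matrices have the same nonzero eigenvalues, with multiplicities.
Since $\sinh(2\lambda)=2\tanh\lambda\cosh^2\lambda$, the diagonal matrix
\[
  D:=F^\rT\mho F
  =\blockdiag_{1\leqslant k\leqslant\nu}
   \diag\big(2\tanh\lambda_k,\ \sinh(2\lambda_k)\big)
\]
satisfies
\begin{equation}\label{D}
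  K\preccurlyeq D\preccurlyeq\kappa\,\Lambda\otimes I_2,
  \qquad
  \det D=\prod_{k=1}^\nu4\sinh^2\lambda_k.
\end{equation}

\emph{Finiteness and the upper bound.} The matrix $\mho\Re L=\mho FSF^\rT$ has
the same nonzero eigenvalues as $DS$ and $\sqrt D\,S\sqrt D$. Hence
\eqref{cond} means that $S\prec D^{-1}$, and \eqref{D} gives
$K^{-1}-S\succcurlyeq D^{-1}-S\succ0$. By Theorem~\ref{th:n}, $\Xi$ is finite,
and
\[
  \Xi^{-2}=\det D\,\det(K^{-1}-S)
  \geqslant\det D\,\det(D^{-1}-S)
  =\det(I_{3\nu}-\mho\Re L)>0.
\]

\emph{The sufficient condition.} The largest eigenvalue of $\sqrt S\,D\sqrt S$
is monotone in $D$, and $(\Lambda\otimes I_2)S=M^\rT\Pi PM^{-\rT}$. Therefore,
by \eqref{D},
\[
  \br(\mho\Re L)=\br(DS)
  \leqslant\kappa\,\br\big((\Lambda\otimes I_2)S\big)=\kappa\,\br(P\Pi),
\]
so that \eqref{suff} implies \eqref{cond}.

\emph{The determinant formula.} As $FSF^\rT$ is symmetric,
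$I_{3\nu}-\mho L^\diamond=B-\mho FSF^\rT$, where
$B:=I_{3\nu}-i\mho(FJF^\rT)^\diamond$. We write out $B$ and introduce an
auxiliary matrix $U$:
\[
  B=\blockdiag_{1\leqslant k\leqslant\nu}
  \begin{bmatrix}
    1&-i\alpha_k&0\\ -i\beta_k&1&i\beta_k\\ 0&i\alpha_k&1
  \end{bmatrix},
  \qquad
  U:=\blockdiag_{1\leqslant k\leqslant\nu}
  \begin{bmatrix}
    \frac12&i\alpha_k\\ 0&1\\ \frac12&-i\alpha_k
  \end{bmatrix}.
\]
The $k$th block of $B$ has determinant $1+2\alpha_k\beta_k=\cosh^2\lambda_k$,
and the $k$th block of $K$ is $4\alpha_kI_2$. Using
$4\alpha_k\cosh^2\lambda_k=2\beta_k$, direct multiplication gives
\[
  F^\rT U=I_n,
  \qquad
  BUK=\blockdiag_{1\leqslant k\leqslant\nu}\left(4\alpha_k
  \begin{bmatrix}
    \frac12&0\\ 0&\cosh^2\lambda_k\\ \frac12&0
  \end{bmatrix}\right)=\mho F.
\]
Hence $I_{3\nu}-\mho L^\diamond=B(I_{3\nu}-UKSF^\rT)$, and
\begin{equation}\label{red}
  \det(I_{3\nu}-\mho L^\diamond)
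  =\det B\,\det(I_n-KSF^\rT U)
  =\det(I_n-KS)\prod_{k=1}^\nu\cosh^2\lambda_k.
\end{equation}
By \eqref{detn}, the right-hand side is $\Xi^{-2}$.
\end{proof}

The identity \eqref{red} does not depend on \eqref{cond}. Under the other
assumptions of Theorem~\ref{th:main}, the equality in \eqref{main} therefore
holds whenever $\Xi$ is finite, that is, whenever $S\prec K^{-1}$. This
condition is strictly weaker than \eqref{cond}. For example, the ground state
of \eqref{H} has $S=\frac12I_n$, and \eqref{detn} returns the correct value
$\Xi=\re^{\Tr\Lambda}$ for every $\Lambda\succ0$. For the same state,
\eqref{cond} requires $\sinh(2\lambda_k)<2$ for all $k$.

\section{Conclusion}\label{sec:conc}

For a positive definite weight, a nonsingular CCR matrix and a zero-mean
Gaussian state, we have obtained the QEF by summing one series of nonnegative
Gaussian moments. Apart from the Wick--Isserlis formula, noncommutativity
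enters this summation through two elementary relations,
$a_k^m(a_k^\dagger)^m=f_m(N_k)$ and $iGJ=\frac12G$. They take the place of both
the symplectic factorization in \cite{VPJ18} and the operator identity
\eqref{rand}. The resulting proof covers every assertion of
\cite[Theorem~2]{VPJ18} and extends its determinant formula to the whole domain
where the functional is finite.

\appendix
\section{Polynomial moments of Gaussian quantum variables}\label{sec:wick}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

The material below is standard. It is included to show that \eqref{wick}
follows directly from \eqref{weyl}, with no further assumption on the state.

Write $\rho=\sum_j\rho_j|h_j\rangle\langle h_j|$ with orthonormal vectors
$h_j$, and put
$\Omega:=\sum_j\sqrt{\rho_j}\,h_j\otimes e_j\in\mathfrak H\otimes\ell^2$, where
$(e_j)$ is the standard basis of $\ell^2$. With operators acting on the first
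factor, the quantum expectation is $\Eq\xi=\langle\Omega,\xi\Omega\rangle$. Let
$\mathcal D$ be the common domain of all finite products of the entries of $Z$.
In the position representation, $\mathcal D$ is the space of vector-valued
Schwartz functions. The commutation relations of Section~\ref{sec:set} hold on
$\mathcal D$, and the self-adjoint operator $N_k$ acts there as
$a_k^\dagger a_k$. Once $\Omega\in\mathcal D$ is known, the spectral theorem
therefore shows that the expectation of a polynomial in $N_1,\ldots,N_\nu$ is
its mean over their joint distribution, as used in \eqref{class}.

\begin{lemma}\label{lem:wick}
In the setting of Section~\ref{sec:set}, $\Omega\in\mathcal D$,
$\Eq(ZZ^\rT)=S+iJ$, and \eqref{wick} holds.
\end{lemma}

\begin{proof}
Let each of $\xi_1,\ldots,\xi_d$ be an entry of $Z$, and let $c_{jk}$ be the
entry of $S+iJ$ corresponding to the ordered pair $(\xi_j,\xi_k)$. By
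\eqref{weyl}, for real $t_1,\ldots,t_d$,
\begin{equation}\label{gen}
  \langle\Omega,\re^{it_1\xi_1}\cdots\re^{it_d\xi_d}\Omega\rangle
  =\exp\Big(-\frac12\sum_jc_{jj}t_j^2-\sum_{j<k}c_{jk}t_jt_k\Big).
\end{equation}

Suppose $\eta:=\xi_1\cdots\xi_d\Omega$ is defined for some $d\geqslant0$, and
let $\xi$ be an entry of $Z$. Apply \eqref{gen} to the list
$\xi_d,\ldots,\xi_1,\xi,\xi_1,\ldots,\xi_d$. Differentiate once at zero in each
parameter except the middle one, working from the two ends inwards. Each step
is allowed by Stone's theorem, and the result is
$(-1)^d\langle\eta,\re^{it\xi}\eta\rangle$, which is thus a smooth function of
$t$. A finite positive measure with a twice differentiable Fourier transform
has a finite second moment, by Fatou's lemma applied to $2(1-\cos tx)/t^2$.
For the spectral measure of $\xi$ in the vector $\eta$, this means that $\eta$
lies in the domain of $\xi$. By induction, $\Omega\in\mathcal D$.

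Now take $d=2r$ and differentiate \eqref{gen} at zero in $t_{2r},\ldots,t_1$.
The left-hand side gives $(-1)^r\Eq(\xi_1\cdots\xi_{2r})$. The right-hand side
gives its coefficient of $t_1\cdots t_{2r}$, which is
$(-1)^r\sum_\pi\prod_{\{j<k\}\in\pi}c_{jk}$. The case $r=1$ identifies $c_{jk}$
with $\Eq(\xi_j\xi_k)$, and multilinearity extends the result to complex linear
combinations.
\end{proof}

The joint characteristic function of classical zero-mean jointly Gaussian
variables is the right-hand side of \eqref{gen}, with $c_{jk}$ their
covariances. The last paragraph of the proof therefore gives the classical
version of \eqref{wick} as well.

\end{document}
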